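\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{Thm}{Theorem}
\newtheorem{Asu}{Assumption}
\newtheorem{Lem}{Lemma}
\newtheorem{Pro}{Proposition}
\newtheorem{Rem}{Remark}
\newcommand{\g}{{\rm g}}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\title{Consensus With Mismatched Uncertainties and Unknown High-Frequency Gains: A Short Proof and a Corrected Boundedness Statement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note revisits the consensus theorem of Wang, Wang, Ding, and Ji for strict-feedback agents of order $m$ with unknown nonzero constant gains and bounded disturbances, on a fixed directed graph with a spanning tree. Consensus is proved for the same algorithm and under the same hypotheses from two elementary lemmas, a scalar energy estimate and a maximum principle. The original theorem also asserts that every closed-loop signal is bounded. We prove this for $m=1$. For every $m$, we prove it for the controller states, the tracking errors, the first virtual control, and the first two agent states. The rest of the assertion is false: for one smooth bounded disturbance, no controller achieves consensus with bounded inputs if $m=2$, or with bounded states if $m\geq3$.
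\end{abstract}

\section{Introduction}
Consensus, in which agents must agree on a quantity while each listens only to its neighbors, is a basic task of distributed control \cite{ren}. The task is harder when an agent does not know the sign of its own high-frequency gain, since it cannot tell in which direction its input acts.

For a single plant, this obstacle is overcome by the gains of Nussbaum \cite{nussbaum}, which Ye and Jiang \cite{ye} combined with backstepping \cite{krstic}. Networks whose unknown gains share one sign were treated in \cite{chen,ding}, and nonidentical signs under a matching condition in \cite{wang19}. Wang, Wang, Ding, and Ji \cite{source} allowed mismatched uncertainties and several unknown gains per agent. In their algorithm, each agent filters the outputs of its neighbors and tracks the result. Their Theorem 1 asserts output consensus and boundedness of all signals. Its proof, the only one known to us, applies a change of coordinates from \cite{abdessameud} and views the filters as a first-order network on an enlarged graph. An enlarged graph is also used for a leader-following problem in \cite{li}. Another line of work studies linear networks in the frequency domain \cite{lee,lestas}. In particular, Lee and Spong \cite{lee} exploit loop gains whose modulus is below one except at zero frequency. Our treatment of the filters is an elementary form of that idea.

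This note gives a shorter analysis of the algorithm of \cite{source}, under its hypotheses of nonzero constant gains, bounded disturbances, and a spanning tree. It differs from \cite{source} in three respects. (i) Each tracking error is regarded as a bounded disturbance in the preceding backstepping step, where the robust term already absorbs it. One scalar estimate then serves all steps, and no $\mathcal L_2$ bounds have to be passed between them. (ii) The filters are analyzed in their own coordinates, by inspecting the largest and smallest entries of a vector. This removes the change of coordinates, the enlarged graph, the rank computations, the relative error system, and the appeals to known consensus theorems. Graphs with and without a leader are handled together. (iii) The boundedness assertion is corrected. We do not prove it as printed, because it is false for every order $m\geq2$. Theorem \ref{thm} contains the whole consensus assertion and a list of bounded signals, and Proposition \ref{pro} shows that no further agent state, virtual control, or input can be added to that list.

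\emph{Notation:} Norms are Euclidean. We write $f\in\mathcal L_1[0,t_f)$ if $\int_0^{t_f}\|f\|dt<\infty$, where $t_f=\infty$ is allowed. Solutions are locally absolutely continuous and satisfy their equations almost everywhere. Empty sums are zero.

\section{Preliminaries and problem statement}
\subsection{Graph Theory}
The agents are the nodes $1,\dots,n$ of a fixed directed graph $\mathcal G$. The weight $a_{ij}$ is positive if there is an edge from $j$ to $i$, in which case $j$ is a neighbor of $i$, and is zero otherwise. The graph has a spanning tree if some node, called a root, reaches every other node along a directed path. Put $d_i=\sum_ja_{ij}$. If $d_i>0$, let $w_{ij}=a_{ij}/d_i$. If $d_i=0$, let $w_{ii}=1$ and $w_{ij}=0$ for $j\neq i$. Then
\begin{equation}\label{W}
w_{ij}\geq0,\quad \sum\nolimits_jw_{ij}=1,\quad w_{ij}>0\ \text{ if } a_{ij}>0.
\end{equation}

\subsection{Problem Statement}
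Agent $i$ obeys
\begin{equation}\label{agent}
\dot x_{i,\ell}=\g_{i,\ell}x_{i,\ell+1}+\theta_i^T\varphi_{i,\ell}(\bar x_{i,\ell})+\tau_{i,\ell}(t)
\end{equation}
for $\ell=1,\dots,m$. Here $\bar x_{i,\ell}=[x_{i,1},\dots,x_{i,\ell}]^T\in\R^\ell$, the output is $x_{i,1}$, and $x_{i,m+1}$ stands for the input $u_i$. The constant vector $\theta_i$ is unknown, and the maps $\varphi_{i,\ell}$ are known and smooth. The aim is $x_{i,1}-x_{j,1}\to0$ for all $i,j$.

\begin{Asu}\label{asu}
Each $\g_{i,\ell}$ is a nonzero constant, and each $\tau_{i,\ell}$ is measurable and bounded on $[0,\infty)$. Neither the gains nor the bounds are known.
\end{Asu}

Throughout, $N(k)=k^2\cos k$. The first lemma describes one backstepping step. Its Lyapunov function, including the unit margin that yields an $\mathcal L_1$ bound, is that of Step 1 in \cite{source}. The argument that confines $k$ is the classical one of \cite{nussbaum,ye}, and (\ref{tanh}) is a weak form of an inequality in \cite{polycarpou}.

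\begin{Lem}\label{lem1}
Let $\g\neq0$, $c,\varrho,\mu>0$, $D\geq0$, and the vector $\theta$ be constant, and let $\varepsilon\in\mathcal L_1[0,t_f)$ be positive. Suppose that on $[0,t_f)$
\begin{equation}\label{scalar}
\dot z=\g N(k)v+\theta^T\phi-\varpi+q
\end{equation}
and
\begin{equation}\label{law}
\begin{gathered}
v=cz+\hat\theta^T\phi+\zeta\eta\tanh(\eta z/\varepsilon)-\varpi,\\
\dot k=vz,\quad \dot{\hat\theta}=\varrho\phi z,\quad \dot\zeta=\mu\eta z\tanh(\eta z/\varepsilon),
\end{gathered}
\end{equation}
where $\phi,\varpi,q,\eta$ are any signals with $\eta\geq1$ and $|q|\leq D\eta$. Then $z,k,\hat\theta,\zeta$ are bounded on $[0,t_f)$, and $z\in\mathcal L_1[0,t_f)$.
\end{Lem}

\begin{IEEEproof}
Let $b=D+1$ and
\begin{gather*}
V=\frac{z^2}{2}+\frac{\|\hat\theta-\theta\|^2}{2\varrho}+\frac{(\zeta-b)^2}{2\mu},\\
F(k)=\g(k^2\sin k+2k\cos k-2\sin k)+k,
\end{gather*}
so that $F'=\g N+1$. Adding and subtracting $v$ in (\ref{scalar}) gives
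\[
\dot z=F'(k)v-cz-(\hat\theta-\theta)^T\phi-\zeta\eta\tanh(\eta z/\varepsilon)+q.
\]
Since $a(1-\tanh a)=2a/(e^{2a}+1)\leq1$ for $a\geq0$, we have
\begin{equation}\label{tanh}
\eta z\tanh(\eta z/\varepsilon)\geq\eta|z|-\varepsilon.
\end{equation}
Consequently,
\begin{align*}
\frac{d}{dt}\big(V-F(k)\big)&=-cz^2+qz-b\eta z\tanh(\eta z/\varepsilon)\\
&\leq(D-b)\eta|z|+b\varepsilon\leq-|z|+b\varepsilon.
\end{align*}
Hence there is a constant $C$ such that, for all $t<t_f$,
\begin{equation}\label{energy}
0\leq V(t)+\int_0^t|z|d\sigma\leq C+F(k(t)).
\end{equation}
As $F(k)=\g k^2\sin k+O(|k|)$ for large $|k|$, there are points on both sides of $k(0)$ at which $F<-C$. By (\ref{energy}), the continuous function $k(t)$ reaches neither of them, so it is bounded. Then (\ref{energy}) bounds $V$ and $\int_0^t|z|d\sigma$.
\end{IEEEproof}

The second lemma describes the network. Its proof uses the largest-entry argument behind Gershgorin's theorem, together with the gain property from \cite{lee} mentioned above.

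\begin{Lem}\label{lem2}
Let $\mathcal G$ have a spanning tree, and let $P_i(s)=\prod_{\ell=1}^m(1+T_{i,\ell}s)$ with all $T_{i,\ell}>0$. Suppose that
\begin{equation}\label{net}
P_i(d/dt)\,y_i=\sum\nolimits_jw_{ij}y_j+f_i,\quad i=1,\dots,n,
\end{equation}
with $f_i\in\mathcal L_1[0,t_f)$. Then $y_i,\dot y_i,\dots,y_i^{(m-1)}$ are bounded on $[0,t_f)$. If $t_f=\infty$, all $y_i$ tend to the same constant.
\end{Lem}

\begin{IEEEproof}
Collect the $y_i$ and their first $m-1$ derivatives in a vector $Y$, so that (\ref{net}) reads $\dot Y=MY+Bf$ with constant $M$ and $B$. Let $E$ be the state with all $y_i=1$ and all derivatives zero. Then $ME=0$.

First let $MX=sX$ with $X\neq0$. The unforced solution $e^{st}X$ has $y_i=e^{st}r_i$ with $r\neq0$, and so $P_i(s)r_i=\sum_jw_{ij}r_j$. At an index maximizing $|r_i|$, (\ref{W}) gives $|P_i(s)|\leq1$. If ${\rm Re}\,s\geq0$ and $s\neq0$, however, every factor of $P_i(s)$ has modulus greater than one. Thus all nonzero eigenvalues of $M$ have negative real part.

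Next let $MX=aE$ with $X$ and $a$ real. The unforced solution $X+atE$ has $y_i=r_i+at$ for some $r\in\R^n$, and so
\[
r_i+aP_i'(0)=\sum\nolimits_jw_{ij}r_j,\qquad P_i'(0)>0.
\]
An index maximizing $r_i$ gives $a\leq0$, and one minimizing $r_i$ gives $a\geq0$. Hence $a=0$ and $r_i=\sum_jw_{ij}r_j$. By (\ref{W}), every neighbor of a maximizer is again a maximizer. Following a path backward, we find that a given root is a maximizer, and likewise a minimizer. So all $r_i$ are equal, and $X=r_1E$. This shows that $\ker M^2=\ker M=\R E$, i.e., the zero eigenvalue is algebraically simple.

By the Jordan form, $e^{Mt}$ is bounded for $t\geq0$ and tends to a projection $\Pi$ onto $\R E$. Therefore
\[
Y(t)=e^{Mt}Y(0)+\int_0^te^{M(t-\sigma)}Bf(\sigma)d\sigma
\]
is bounded. If $t_f=\infty$, dominated convergence gives $Y(t)\to\Pi\big(Y(0)+\int_0^\infty Bf\,d\sigma\big)\in\R E$.
\end{IEEEproof}

\section{Consensus algorithm and main result}
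We recall the algorithm of \cite{source}, changing only the notation. An agent with $d_i>0$ generates its reference output $\xi_{i,1}$ by
\begin{equation}\label{filter}
\begin{aligned}
\dot\xi_{i,\ell}&=\xi_{i,\ell+1},\quad \ell=1,\dots,m-1,\\
\dot\xi_{i,m}&=\lambda_{i,1}\sum\nolimits_jw_{ij}x_{j,1}-\sum\nolimits_{p=1}^m\lambda_{i,p}\xi_{i,p},
\end{aligned}
\end{equation}
where $s^m+\lambda_{i,m}s^{m-1}+\dots+\lambda_{i,1}$ has only negative real roots. An agent with $d_i=0$ takes a constant $\xi_{i,1}=\gamma_i$ and $\xi_{i,\ell}=0$ for $\ell\geq2$. Each agent also chooses constants $c_{i,\ell},\varrho_{i,\ell},\mu_{i,\ell}>0$ and a smooth, positive, integrable function $\varepsilon_i$ on $[0,\infty)$.

We now fix an agent and omit its index. Put $\alpha_0=\xi_1$, which lets the first step be written like the others, and let $\chi_\ell=(k_\ell,\hat\theta_\ell,\zeta_\ell)$ denote the adaptive variables of step $\ell$.

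\noindent\textit{Step $\ell$ $(1\leq\ell\leq m)$:} With $\beta_{\ell,p}=\partial\alpha_{\ell-1}/\partial x_p$, define
\begin{align*}
z_\ell&=x_\ell-\alpha_{\ell-1},\qquad \eta_\ell=\Big(1+\sum_{p<\ell}\beta_{\ell,p}^2\Big)^{1/2},\\
\phi_\ell&=\Big[\beta_{\ell,1}x_2,\dots,\beta_{\ell,\ell-1}x_\ell,\big(\varphi_\ell-\sum_{p<\ell}\beta_{\ell,p}\varphi_p\big)^T\Big]^T,\\
\varpi_{\ell-1}&=\frac{\partial\alpha_{\ell-1}}{\partial t}+\sum_{p<\ell}\frac{\partial\alpha_{\ell-1}}{\partial\chi_p}\dot\chi_p+\sum_{p\leq\ell}\frac{\partial\alpha_{\ell-1}}{\partial\xi_p}\dot\xi_p,
\end{align*}
where $t$ enters explicitly only through $\varepsilon$ and its derivatives. In particular, $\eta_1=1$, $\phi_1=\varphi_1$, and $\varpi_0=\dot\xi_1$. The signal $v_\ell$ and the update laws for $\chi_\ell$ are given by (\ref{law}), with $\varpi=\varpi_{\ell-1}$ and with the index $\ell$ on every other symbol except $\varepsilon$. The virtual controls and the input are
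\begin{equation}\label{control}
\alpha_\ell=N(k_\ell)v_\ell,\qquad u=\alpha_m.
\end{equation}

By induction, for $\ell<m$ both $\alpha_\ell$ and $\dot\chi_\ell$ are smooth functions of $t\geq0$, $\bar x_\ell$, $\chi_1,\dots,\chi_\ell$, and $\xi_1,\dots,\xi_{\ell+1}$. At $\ell=m$ the outputs of the neighbors also enter, through $\dot\xi_m$. Put $z_{m+1}=0$, so that $x_{\ell+1}=z_{\ell+1}+\alpha_\ell$ for all $\ell\leq m$. The chain rule and (\ref{agent}) then give
\begin{equation}\label{error}
\dot z_\ell=\g_\ell N(k_\ell)v_\ell+\vartheta_\ell^T\phi_\ell-\varpi_{\ell-1}+q_\ell,
\end{equation}
where $\vartheta_\ell=[-\g_1,\dots,-\g_{\ell-1},\theta^T]^T$ is constant and
\[
q_\ell=\g_\ell z_{\ell+1}+\tau_\ell-\sum\nolimits_{p<\ell}\beta_{\ell,p}\tau_p.
\]
With $\tau=[\tau_1,\dots,\tau_m]^T$, the Cauchy--Schwarz inequality and $\eta_\ell\geq1$ yield
\begin{equation}\label{qbound}
|q_\ell|\leq\big(|\g_\ell z_{\ell+1}|+\|\tau\|\big)\eta_\ell.
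\end{equation}

We can now state the corrected form of \cite[Th.~1]{source}.

\begin{Thm}\label{thm}
Let $\mathcal G$ have a spanning tree and let Assumption \ref{asu} hold. For every initial condition, the system (\ref{agent}) under the above algorithm has a unique solution on $[0,\infty)$, and:

(i) all outputs $x_{i,1}$ tend to the same constant, so that $x_{i,1}-x_{j,1}\to0$ for all $i,j$;

(ii) the signals $\xi_{i,\ell},z_{i,\ell},k_{i,\ell},\hat\theta_{i,\ell},\zeta_{i,\ell}$ for $1\leq\ell\leq m$, as well as $x_{i,1}$, $\alpha_{i,1}$, and $x_{i,2}$, are bounded on $[0,\infty)$.
\end{Thm}

\begin{IEEEproof}
The closed-loop vector field is smooth apart from the additive terms $\tau_{i,\ell}(t)$. There is thus a unique maximal solution on some $[0,t_f)$, and its state is unbounded if $t_f<\infty$.

If $z_{i,\ell+1}$ is bounded on $[0,t_f)$, then (\ref{error}) and (\ref{qbound}) show that Lemma \ref{lem1} applies to step $\ell$ of agent $i$. Starting from $z_{i,m+1}=0$ and descending in $\ell$, we find that all $z_{i,\ell}$ and $\chi_{i,\ell}$ are bounded and that $z_{i,\ell}\in\mathcal L_1[0,t_f)$.

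The functions $y_i=\xi_{i,1}$ satisfy (\ref{net}). For $d_i>0$, this is (\ref{filter}) with $P_i$ equal to the characteristic polynomial divided by $\lambda_{i,1}$ and with $f_i=\sum_jw_{ij}z_{j,1}$. For $d_i=0$, the function $y_i$ is constant and $w_{ii}=1$, so (\ref{net}) holds with $P_i=(1+s)^m$ and $f_i=0$. By Lemma \ref{lem2}, all $\xi_{i,\ell}$ are bounded. Hence so are $x_{i,1}=z_{i,1}+\xi_{i,1}$ and $\dot\xi_{i,1}$.

Suppose that $t_f<\infty$. If $\ell<m$ and $\bar x_{i,\ell}$ is bounded, then all arguments of the continuous function $\alpha_{i,\ell}$, including $t$, stay in a compact set, so $x_{i,\ell+1}=z_{i,\ell+1}+\alpha_{i,\ell}$ is bounded. By induction the whole state is bounded, a contradiction. Thus $t_f=\infty$.

Since $\eta_{i,1}=1$ and $|\tanh|\leq1$, every term of $v_{i,1}$ in (\ref{law}) is bounded. So are $\alpha_{i,1}$ and $x_{i,2}=z_{i,2}+\alpha_{i,1}$, which proves (ii). By (\ref{agent}), $\dot z_{i,1}=\dot x_{i,1}-\dot\xi_{i,1}$ is bounded, so $z_{i,1}^2$ has an integrable derivative and therefore a limit. The limit is zero because $z_{i,1}$ is integrable. By Lemma \ref{lem2}, the $\xi_{i,1}$ tend to a common constant, and (i) follows.
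\end{IEEEproof}

\begin{Rem}
If some $d_i=0$, the common limit is $\gamma_i$. For $m=1$ we have $x_{i,2}=u_i$, and Theorem \ref{thm} gives \cite[Th.~1]{source} in full. For $m=2$ it bounds the entire closed-loop state. For $m\geq2$, the agent states and controls not listed in (ii) are $x_{i,3},\dots,x_{i,m}$ and $\alpha_{i,2},\dots,\alpha_{i,m}=u_i$. They are continuous on $[0,\infty)$, hence bounded on every finite interval.
\end{Rem}

\begin{Rem}
In \cite{source}, these remaining signals are said to be bounded by the same reasoning as $\alpha_{i,1}$. However, $\alpha_{i,2}$ involves $\partial\alpha_{i,1}/\partial x_{i,1}$, which contains the term
\[
N(k_{i,1})\,\zeta_{i,1}\,\varepsilon_i^{-1}\cosh^{-2}(z_{i,1}/\varepsilon_i),
\]
and $1/\varepsilon_i$ is unbounded because $\varepsilon_i$ is integrable. The reasoning is therefore valid only on finite intervals. The next section shows that the gap cannot be closed.
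\end{Rem}

\section{Counterexample study}
\textbf{Example 1:} Let $n\geq2$ and $m\geq2$. In (\ref{agent}), take all $\g_{i,\ell}=1$, all $\theta_i=0$, and
\[
\tau_{1,1}(t)=\tanh(t\sin t),
\]
with all other disturbances zero. Assumption \ref{asu} holds. The disturbance is smooth, but it switches between values near $-1$ and $1$ ever more steeply. Recall that $x_{i,m+1}=u_i$.

\begin{Pro}\label{pro}
In Example 1, the following hold for all initial conditions.

(i) For any locally integrable inputs that achieve $x_{1,1}-x_{2,1}\to0$, the signal $x_{1,3}-x_{2,3}$ is unbounded.

(ii) Under the algorithm of Section III, with any graph that has a spanning tree and any admissible design parameters, $x_{1,\ell}-x_{2,\ell}$ and $\alpha_{1,\ell-1}-\alpha_{2,\ell-1}$ are unbounded for every $\ell=3,\dots,m+1$.
\end{Pro}

\begin{IEEEproof}
Put $y=x_{1,1}-x_{2,1}$ and $h=x_{1,2}-x_{2,2}$. Then $\dot y=h+\tau_{1,1}$ and $h^{(\ell-2)}=x_{1,\ell}-x_{2,\ell}$ for $3\leq\ell\leq m+1$.

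(i) Suppose that $|\dot h|\leq K$ with $K>0$, and fix $0<\delta<\min\{\pi,2/K\}$. For $t\geq\delta$,
\begin{align*}
y(t+\delta)&-2y(t)+y(t-\delta)\\
&=\int_0^\delta\big(\dot y(t+\sigma)-\dot y(t-\sigma)\big)d\sigma\\
&\geq\int_0^\delta\big(\tau_{1,1}(t+\sigma)-\tau_{1,1}(t-\sigma)\big)d\sigma-K\delta^2.
\end{align*}
Let $t\to\infty$ through multiples of $2\pi$. The left side tends to zero. For $0<\sigma<\pi$ we have $\tau_{1,1}(t\pm\sigma)\to\pm1$, so the last integral tends to $2\delta$ by dominated convergence. Thus $0\geq2\delta-K\delta^2$, contrary to the choice of $\delta$.

(ii) By Theorem \ref{thm}, $y\to0$ and $h$ is bounded. Part (i) shows that $\dot h$ is unbounded. Suppose that $h^{(p)}$ is bounded for some $2\leq p\leq m-1$. By Taylor's formula, the polynomials $\sigma\mapsto\sum_{j<p}h^{(j)}(t)\sigma^j/j!$ are then bounded on $[0,1]$, uniformly in $t$. All norms on the polynomials of degree less than $p$ are equivalent, so the coefficient $\dot h(t)$ is bounded, a contradiction. Hence each $x_{1,\ell}-x_{2,\ell}$ with $3\leq\ell\leq m+1$ is unbounded. The claim for the virtual controls follows because $\alpha_{i,\ell-1}=x_{i,\ell}-z_{i,\ell}$ and the $z_{i,\ell}$ are bounded.
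\end{IEEEproof}

Assertion (ii) of \cite[Th.~1]{source} therefore fails for the inputs when $m\geq2$, and also for the agent states when $m\geq3$. By Proposition \ref{pro}(i), no other controller can achieve both assertions of that theorem under Assumption \ref{asu} alone.

\section{Conclusion}
For nonzero constant gains, bounded disturbances, and a fixed graph with a spanning tree, consensus under the algorithm of \cite{source} was derived from one scalar estimate and one maximum principle. The same argument gives the part of the boundedness assertion listed in Theorem \ref{thm}(ii), and an explicit example shows that, for $m\geq2$, each remaining agent state and control can be unbounded. Whether this algorithm has bounded inputs under additional regularity conditions on the disturbances and on $\varepsilon_i$ is not decided here.

\end{document}
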